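\documentclass[oneside]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\B}{\mathcal B}
\newcommand{\bx}{\mathbf x}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vcdim}{VC-dim}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{VC-Dimension of Metric Ball Classifiers in Arbitrary Flat Tori}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{VC-dimension, geometric machine learning, distance ball, flat torus, lattice, Voronoi tiling}

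\begin{abstract}
We prove that metric balls in every $d$-dimensional flat torus $\R^d/\Lambda$ have VC-dimension of order $d\log d$, with constants independent of the lattice $\Lambda$. The lower bound holds already for balls of one suitable radius. The upper bound is $(1+o(1))\,d\log_2d$, and the cubic torus $\R^d/\Z^d$ attains it. Do, Bhusal, Miller, Merkurjev and Wojtowytsch had obtained a linear lower bound and an upper bound $O(d\log d)$ for the cubic torus, and conjectured the upper bound $O(d^2)$ for general lattices. As applications, we find the order of the VC-dimension in all flat cylinders and the sample complexity of learning a ball from periodic data.
\end{abstract}

\maketitle

\section{Introduction}

How many labeled examples are needed to learn a ball? In the distribution-free setting, the answer is governed by the Vapnik-Chervonenkis (VC) dimension, the size of the largest set on which the hypothesis class realizes every labeling. A ball in a $d$-dimensional space is described by $d+1$ numbers, and in the simply connected spaces of constant curvature this count is accurate. The VC-dimension is $d+1$ in Euclidean space by a theorem of Dudley \cite{Dud}. Do, Bhusal, Miller, Merkurjev and Wojtowytsch \cite{DBMMW} show that it is $d+1$ in hyperbolic space and $d+2$ in the sphere.

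Angles, phases and other periodic features lead to quotients of these spaces, first of all to the flat tori $\R^d/\Lambda$. Small balls in a torus still have VC-dimension $d+1$, but large ones wrap around. For the class $\B$ of all balls in $\R^d/\Z^d$, it is shown in \cite[Section 3.4]{DBMMW} that
\begin{equation}\label{eq previous}
5\lfloor d/2\rfloor\leq\vcdim(\B)\leq\max\big\{4(d+1)\log_2(4(d+1)),\ 110\big\}.
\end{equation}
Both proofs use that the cubic torus is a product of circles, and the lower bound needs balls of varying radius. The authors leave open the order of growth and the case of a fixed large radius, and they conjecture the upper bound $O(d^2)$ for general lattices.

We determine the order of growth for all lattices at once. In outline, our results are as follows.

\begin{enumerate}
\item In every flat torus of dimension $d$, balls have VC-dimension at most $(1+o(1))\,d\log_2d$. This proves the conjecture of \cite{DBMMW} in a stronger form.
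\item In every flat torus of dimension $d$, there is a radius for which balls have VC-dimension at least $c\,d\log d$, where $c>0$ is an absolute constant.
\item In the cubic torus, the VC-dimension is $d\log_2d+O(d\log\log d)$, so the leading constant in the first statement is optimal.
\item If only $k$ of the $d$ directions are periodic, the VC-dimension has order $d+k\log k$.
\end{enumerate}

Most of the work goes into the second statement. It says that the logarithmic factor is forced by periodicity itself, and that no choice of periods, however skewed or unbalanced, avoids it.

Besides \cite{DBMMW}, the closest earlier work is that of Gillibert, Lachmann and M\"ullner \cite{GLM}, who prove that axis-parallel boxes and cubes in $\R^d/\Z^d$ have VC-dimension $(1+o(1))\,d\log_2d$. We use their `extraction property' for the third statement. A general lattice offers no orthogonal coordinates for such a construction, and we argue indirectly instead. Our starting point is the principle that a set whose translates have small VC-dimension has many almost-periods; see Alon, Fox and Zhao \cite{AFZ} and Sisask \cite{Sis}. We prove a matrix-valued form of this principle which can be iterated $\log d$ times, and we show that tilings by convex cells cannot have that many almost-periods.

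Section \ref{section overlays} contains two results on overlays of Voronoi tilings. Section \ref{section vc} states the bounds on the VC-dimension and the steps which lead to the lower bound. Section \ref{section generalization} draws the consequence for learning. The proofs are in the appendices.

\subsection{Concepts and Conventions}

Background on learning theory can be found in \cite{SB}. We use the Sauer-Shelah Lemma in the following form: a class of VC-dimension at most $v\geq1$ has at most $(eN/v)^v$ traces on a set of at most $N$ points, for $N\geq v$. The Euclidean norm and the operator norm are denoted by $\|\cdot\|$, the order on symmetric matrices by $\preceq$, and the natural logarithm by $\log$. Implied constants and the meaning of `large $d$' may depend on the parameters $\alpha$ and $L$ below, but never on the lattice.

We also use the following classical facts.
\begin{itemize}
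\item (John, see \cite{Ball}.) For a convex body $V=-V\subset\R^d$, there is an invertible linear map $\Phi$ with $\{\|x\|\leq d^{-1/2}\}\subseteq\Phi V\subseteq\{\|x\|\leq1\}$.
\item (Riesz, see \cite[Theorem 3.7]{LL}.) The integral $\int_U|K\cap(K+w)|\,dw$ does not decrease when $U$ and $K$ are replaced by centered balls of the same volumes.
\item (Anderson \cite{And}.) Among the translates of a cube, the centered one has the largest measure under any centered Gaussian distribution.
\item (See \cite{Bha}.) On positive semi-definite matrices, $S\mapsto\log\det(I+S)$ is concave, the function $\psi(t)=t/(1+t)$ is operator monotone, and $\tr(S+S')^\alpha\leq\tr S^\alpha+\tr S'^\alpha$ for $0<\alpha<1$.
\end{itemize}

\section{Overlays of Voronoi Tilings}\label{section overlays}

Let $T=\R^d/\Lambda$ be a flat torus and $V=\{x:\|x\|\leq\|x-\lambda\|\ \forall\,\lambda\in\Lambda\}$ its Voronoi cell. We normalize the volume $|\cdot|$ on $\R^d$ and $T$ so that $|V|=|T|=1$. Let $y:T\to V$ be a Borel map which selects a shortest representative of each point. For finite tuples $P,Q$ in $T$, we write $P\cup Q$ for their concatenation and $P+Q$ for the tuple of all pairwise sums.

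\begin{definition}
Let $Q=(q_1,\dots,q_n)$. A \emph{$Q$-cell} is the image in $T$ of a polytope $\bigcap_i(V+\lambda_i-q_i)$ with non-empty interior, where $\lambda_i\in\Lambda$. We also set
\[
K(Q)=\bigcap_{q\in Q}\big(V-y(q)\big)\subset\R^d.
\]
\end{definition}

We ignore the boundaries of cells, which form a null set, and identify each cell with a convex polytope. The $Q$-cells then partition $T$, and the cell containing $\theta$ is $\theta+K(Q+\theta)$. Two points $\theta,\theta'$ lie in the same $Q$-cell if and only if
\begin{equation}\label{eq same cell}
y(\theta'+q)-y(\theta+q)\quad\text{does not depend on }q\in Q.
\end{equation}

Although $V$ may have exponentially many facets, no lattice produces more cells than the cubic one.

\begin{lemma}\label{lemma count}
Let $\Lambda\subset\R^d$ be a discrete subgroup of rank $k$ and $q_1,\dots,q_n\in\R^d$. Call $(\lambda_i)\in\Lambda^n$ \emph{optimal at $x$} if each $\lambda_i$ is a point of $\Lambda$ closest to $x+q_i$. There is a list of at most $n^k$ tuples such that every point of $\R^d/\Lambda$ has a representative at which a tuple from the list is optimal. In particular, if $k=d$, there are at most $n^d$ cells for $Q=(q_1,\dots,q_n)$.
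\end{lemma}

The proof indexes the list by $\Lambda/n\Lambda$. The same indexing is familiar from tropical theta functions, whose corner loci include the Voronoi tilings \cite{MZ,Sum}.

The second result goes in the opposite direction. For $G\subseteq T$ of positive measure and an integer $B\geq1$, define
\[
h(G,B,P)=\E\,\log\frac1{|K(\bx+P)|},\qquad\bx=(x_1,\dots,x_B)\text{ uniformly distributed in }G^B.
\]
Repeated doubling of the tuple $P$ makes the cells small, as long as each shift avoids a very small exceptional set.

\begin{proposition}\label{prop small cells}
Let $\delta=10^{-6}$, fix an integer $L\geq3$, let $d$ be large, and let $J\geq1$ be an integer with $L^J\leq d^{0.01}$. To every tuple $P$ one can assign a set $\mathcal E(P)\subseteq T$ with $|\mathcal E(P)|\leq e^{-dJ/2}$ so that the following holds. If
\[
P_0=(0),\qquad P_{t+1}=P_t\cup(P_t+z_{t+1}),\qquad z_{t+1}\notin\mathcal E(P_t)\qquad(0\leq t<n),
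\]
then every $G\subseteq T$ with $|G|\geq\exp(-d^{0.95})$ satisfies
\[
h(G,L^J,P_n)\geq\frac{\delta d}{10}\,\min\{n,\ (L-1)J\}.
\]
\end{proposition}

\section{VC-dimension of Metric Ball Classifiers}\label{section vc}

\subsection{Setting and Notation}

We equip $\R^d/\Lambda$ with the distance $\dist(x,x')=\min_{\lambda\in\Lambda}\|x-x'-\lambda\|$. As in \cite{DBMMW}, $\B_r$ is the class of closed balls of radius $r$ and $\B=\bigcup_{r>0}\B_r$. A slight change of the radius turns closed balls into open ones, and conversely, without changing their traces on a finite set. Our bounds therefore hold for open balls as well.

\subsection{Flat tori}

The following is our main result.

\begin{theorem}\label{theorem main}
There are absolute constants $c,C>0$ with the following property. For every $d\geq2$ and every lattice $\Lambda\subset\R^d$, there is a radius $r>0$ such that in the torus $\R^d/\Lambda$
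\[
c\,d\log d\ \leq\ \vcdim(\B_r)\ \leq\ \vcdim(\B)\ \leq\ d\log_2d+2d\log_2\log_2d+Cd.
\]
\end{theorem}

For the cubic lattice, a direct construction closes the gap in \eqref{eq previous} asymptotically.

\begin{proposition}\label{prop cubic}
There is an absolute constant $C$ such that for every $d\geq2$, the torus $\R^d/\Z^d$ has a radius $r$ with
\[
\vcdim(\B_r)\geq d\log_2d-4d\log_2\log_2d-Cd.
\]
\end{proposition}

Our constant $c$ is very small. We do not know whether the VC-dimension is asymptotic to $d\log_2d$ for all lattices, or whether the leading constant depends on the lattice.

\subsection{Flat cylinders}

Data which are periodic in only some directions lie between Euclidean space and the torus.

\begin{corollary}\label{cor cylinders}
Let $\Lambda\subset\R^d$ be a discrete subgroup of rank $k\geq1$. In $\R^d/\Lambda$, the VC-dimension of $\B$ lies between two positive absolute constant multiples of $d+k\log k$.
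\end{corollary}

\subsection{Almost-periods and the lower bound}\label{section lower}

Three statements link the VC-dimension to Proposition \ref{prop small cells}. The first rests on the fact that $2y$ is the gradient of the squared distance to the origin. A tight cluster of points near the boundary of a ball therefore tests linear functionals of $y$. We spend a few dimensions on placing several clusters on the boundary simultaneously.

\begin{lemma}\label{lemma linear}
Let $\widehat T$ be a flat torus of large dimension $D$ and $m=\lceil D^{1/4}\rceil$. There are a radius $r$, a flat torus $T$ of dimension $d\in[D-2m,D]$, and a set $\Sigma\subseteq T$ with $|\Sigma|\geq e^{-\sqrt d}$ with the following property. Set
\[
v=\max\big\{d,\ \vcdim(\B_r\text{ in }\widehat T)\big\},
\]
and let $N\geq v$ and $1/d\leq\eta\leq1$. Consider at most $N$ functions $F_i(x)=u_i(y(x+q_i))$ on $T$, where the $q_i\in T$ take at most $m$ distinct values and the $u_i$ are linear functionals with $|u_i|\leq2^m$ on the Voronoi cell $V$ of $T$. Then
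\[
\big\{F(x):\ x+q_i\in\Sigma\text{ for all }i,\ \|F(x)\|_\infty\leq1\big\}
\]
can be covered by at most $e^d\,(5eN/(\eta v))^v$ closed sets of $\ell^\infty$-diameter at most $\eta$.
\end{lemma}

We keep $T,\Sigma,m,v$ as in the lemma, let $\Phi$ be John's map for $V$, and fix $\alpha\in(0,1/2)$. For a tuple $P=(p_1,\dots,p_M)$, let $Y_P(x)$ be the $d\times M$ matrix with columns $M^{-1/2}\,\Phi\,y(x+p_i)$. Note that $\|Y_P(x)\|\leq1$. Define
\[
G(P,A)=\Big\{x\in T:\ x+p_i\in\Sigma\text{ for all }i,\quad\tr\big(Y_P(x)^\top Y_P(x)\big)^\alpha\leq A\Big\}.
\]
For small $\alpha$, the trace is a robust substitute for the rank of $Y_P(x)$. We work under the hypothesis
\begin{equation}\label{eq hypothesis}
1\leq A\leq M\leq d^{0.01},\qquad d^{0.9}\leq\kappa\leq d,\qquad|G(P,A)|\geq e^{-\kappa}.
\end{equation}
If $v$ is small, many shifts double the number of columns and barely increase this rank.

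\begin{proposition}\label{prop doubling}
There is $C_0=C_0(\alpha)$ such that the following holds for large $d$. If $v\leq d\log d$ and \eqref{eq hypothesis} holds, then the set of $z\in T$ with
\[
\big|G\big(P\cup(P+z),\ (1+2\alpha)A\big)\big|\geq e^{-10\kappa}
\]
has measure at least $e^{-20C_0v}$.
\end{proposition}

When the rank is low, a few columns determine the cell, so that cells are large by Lemma \ref{lemma count}.

\begin{lemma}\label{lemma large cells}
If $d$ is large and \eqref{eq hypothesis} holds, there is $G\subseteq T$ with $|G|\geq e^{-2\kappa}$ such that for all $B\geq1$
\[
h(G,B,P)\leq d\log\big(3AB\,d^{2\alpha}\big)+2\kappa B.
\]
\end{lemma}

If $v$ were much smaller than $d\log d$, the shifts in Proposition \ref{prop doubling} could be chosen outside the exceptional sets of Proposition \ref{prop small cells}. After a number of doublings of order $\log d$, the two estimates for $h$ would be incompatible. This is carried out in Appendix \ref{appendix conclusion}.

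\section{Generalization of Metric Ball Classifiers}\label{section generalization}

By \cite[Theorem 6.8]{SB}, agnostic PAC learning of a class of VC-dimension $v$, to small accuracy $\eps$ with small failure probability $\gamma$, has sample complexity of order $(v+\log(1/\gamma))/\eps^2$. Theorem \ref{theorem main} thus answers our opening question for periodic data.

\begin{corollary}
In every flat torus of dimension $d\geq2$, the agnostic sample complexity of $\B$ has order
\[
\frac{d\log d+\log(1/\gamma)}{\eps^2},
\]
with absolute constants. The same is true for $\B_r$ with a suitable radius $r$.
\end{corollary}

\section*{Tool Use}

The text and the proofs were produced by an AI model. No step relies on a computer calculation.

\appendix

\section{Overlays: Number and Size of Cells}

\subsection{Counting cells}

\begin{proof}[Proof of Lemma \ref{lemma count}]
Suppose that $(\lambda_i)$ is optimal at $x$, that $(\lambda_i')$ is optimal at $x'$, and that $\sum_i\lambda_i=\sum_i\lambda_i'$. The function
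\[
w\mapsto\sum_{i=1}^n\Big(\|w+q_i-\lambda_i\|^2-\|w+q_i-\lambda_i'\|^2\Big)
\]
is affine with gradient $2\sum_i(\lambda_i'-\lambda_i)=0$, so it is constant. It is non-positive at $x$, while every summand is non-negative at $x'$. Hence all summands vanish at $x'$, and $(\lambda_i)$ is optimal at $x'$ too.

Translating $x'$ by $\mu\in\Lambda$ adds $\mu$ to each entry of an optimal tuple, and thus adds $n\mu$ to the sum. It therefore suffices to list one tuple for each class in $\Lambda/n\Lambda$ which occurs as the sum of an optimal tuple. There are $n^k$ classes.
\end{proof}

\subsection{Doubling makes cells small}

Recall that $\delta=10^{-6}$. For a convex body $K$, consider the convolution body (compare \cite{Sch})
\[
U(K)=\big\{w\in\R^d:\ |K\cap(K+w)|\geq e^{-3\delta d}|K|\big\}.
\]
It is symmetric, it is convex by the Brunn-Minkowski inequality, and it does not change when $K$ is translated.

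\begin{lemma}\label{lemma overlap}
Let $d$ be large, let $K,K'\subset\R^d$ be convex bodies, and set
\[
R=\big\{z:\ |K'\cap(K-z)|\geq e^{-\delta d}\max\{|K|,|K'|\}\big\}.
\]
Then $|R+U(K)|\leq30^{-d}|K|$.
\end{lemma}

\begin{proof}
Write $U=U(K)$ and $|U|=\rho^d|K|$. Two unit balls whose centers have distance $s$ intersect in at most the fraction $(1-s^2/4)_+^{d/2}\leq e^{-ds^2/8}$ of their volume. We apply Riesz's inequality, scale the ball replacing $K$ to radius $1$, and split the integral at $\|w\|=\rho/2$. This gives
\[
e^{-3\delta d}\leq\frac1{|U|}\int_U\frac{|K\cap(K+w)|}{|K|}\,dw\leq2^{-d}+e^{-d\rho^2/32}.
\]
For large $d$ it follows that $\rho^2\leq192\,\delta$, so $|U|\leq70^{-d}|K|$.

Let $z_1,\dots,z_N\in R$ have pairwise differences outside $U$, and put $\mu=\max\{|K|,|K'|\}$. The subsets $K'\cap(K-z_i)$ of $K'$ have volume at least $e^{-\delta d}\mu$, and their pairwise intersections have volume at most $e^{-3\delta d}\mu$. Hence $1\geq Ne^{-\delta d}-\binom N2e^{-3\delta d}$, which is false for $N=\lceil2e^{\delta d}\rceil$. A maximal such family therefore has at most $2e^{\delta d}$ members, and $R\subseteq\bigcup_i(z_i+U)$. By convexity, $|R+U|\leq2e^{\delta d}|2U|\leq30^{-d}|K|$.
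\end{proof}

\begin{proof}[Proof of Proposition \ref{prop small cells}]
{\bf Step 1. The exceptional set.} Given $P$, $\bx\in T^{L^J}$ and $B\leq L^J$, write $\bx_{\leq B}=(x_1,\dots,x_B)$ and
\[
K_B(z)=K(\bx_{\leq B}+P+z).
\]
Call a level $j\in\{0,\dots,J-1\}$ \emph{resonant} for $(\bx,z)$ if the following two conditions hold with $B=L^j$:
\begin{itemize}
\item[(a)] $|K_B(0)\cap K_B(z)|\geq e^{-\delta d}\max\{|K_B(0)|,|K_B(z)|\}$;
\item[(b)] for some $l\in\{2,\dots,L\}$, at least half of the volume of $K_{lB}(z)$ lies in $U(K_B(z))$.
\end{itemize}

Fix $\bx$ outside the null set where some $K_B(0)$ has empty interior. Let $\mathcal P_B$ be the partition of $T$ into $(\bx_{\leq B}+P)$-cells. These partitions become finer as $B$ grows. Let $B=L^j$ and $K\in\mathcal P_B$. For $z\in K$ we have $K_B(z)=K-z$. Thus (a) says that $z$ belongs to the set $R$ of Lemma \ref{lemma overlap} with $K'=K_B(0)$.

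For $2\leq l\leq L$, mark a cell of $\mathcal P_{lB}$ inside $K$ if at least half of it lies in $R+U(K)$. The marked cells cover a volume of at most $2L\cdot30^{-d}|K|\leq e^{-3d}|K|$. If $j$ is resonant for $(\bx,z)$ and $z\in K$, then $z+K_{lB}(z)$ is a marked cell for the value of $l$ in (b).

Let $\mathcal M_j$ be the union of all marked cells at level $j$. It is a union of cells of $\mathcal P_{L^{j+1}}$, and it occupies at most the fraction $e^{-3d}$ of each cell of $\mathcal P_{L^j}$. By successive conditioning, any $s$ of the sets $\mathcal M_j$ intersect in measure at most $e^{-3ds}$. Hence the pairs $(\bx,z)$ with at least $J/2$ resonant levels have measure at most $2^Je^{-3dJ/2}\leq e^{-dJ}$.

Define $\mathcal E(P)$ as the set of $z$ for which the tuples $\bx$ with at least $J/2$ resonant levels have measure greater than $e^{-dJ/2}$. By Markov's inequality, $|\mathcal E(P)|\leq e^{-dJ/2}$.

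\smallskip
{\bf Step 2. Averaging over faces.} Let $\bx$ now be uniform in $G^{L^J}$, and let $h=h(G,L^J,P_n)$, which we may assume to be finite. Take uniform bits $\omega_1,\dots,\omega_n\in\{0,1\}$, independent of each other and of $\bx$, and set
\[
a_t=\sum_{i>t}\omega_iz_i,\qquad h_t(B)=\E\,\log\frac1{|K(\bx_{\leq B}+P_t+a_t)|}.
\]
Fix $t<n$. We use the notation of Step 1 with $P=P_t$, with $z=z_{t+1}$, and with $\bx'=\bx+a_{t+1}$ in place of $\bx$. Then
\begin{equation}\label{eq faces}
h_t(B)=\frac12\,\E\,\log\frac1{|K_B(0)|\,|K_B(z)|},\qquad h_{t+1}(B)=\E\,\log\frac1{|K_B(0)\cap K_B(z)|}.
\end{equation}
In particular, $h_t(B)$ is non-decreasing in $t$ and in $B$, and it lies in $[0,h]$.

The law of $\bx'$ is invariant under permutations of the entries and has density at most $\exp(d^{0.96})$ with respect to the uniform measure on $T^{L^J}$. Since $z\notin\mathcal E(P_t)$, we conclude that
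\begin{equation}\label{eq nonresonant}
\frac1J\sum_{j<J}\P\big(j\text{ is not resonant for }(\bx',z)\big)\geq\frac12-o(1).
\end{equation}

\smallskip
{\bf Step 3. The probability that (a) or (b) fails.} Let $B=L^j$. By \eqref{eq faces} and Markov's inequality,
\begin{equation}\label{eq a fails}
\P(\text{(a) fails})\leq\frac{2\,(h_{t+1}(B)-h_t(B))}{\delta d}.
\end{equation}
Also by \eqref{eq faces}, we have $\E\log(|K_B(z)|/|K_{LB}(z)|)\leq2(h_t(LB)-h_t(B))$. So there is $l\in\{2,\dots,L\}$ with
\[
\E\,\log\frac{|K_{(l-1)B}(z)|}{|K_{lB}(z)|}\leq\frac{2\,(h_t(LB)-h_t(B))}{L-1}.
\]
Let $K^-=K((x'_{B+1},\dots,x'_{lB})+P+z)$, so that $K_{lB}(z)=K_B(z)\cap K^-$. By permutation invariance, $K^-$ has the same law as $K_{(l-1)B}(z)$. Therefore
\begin{equation}\label{eq b fails}
\P\big(|K_{lB}(z)|<e^{-\delta d}|K^-|\big)\leq\frac{2\,(h_t(LB)-h_t(B))}{(L-1)\,\delta d}.
\end{equation}

Suppose for a moment that $\bx'$ is uniform in $T^{L^J}$. Then $K_B(z)$ and $K^-$ are independent, and the law of $K_B(z)$ does not depend on $z$. Averaging over $z$, we find for each fixed $w\in\R^d$ that
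\[
\P\big(w\in K_B(z)\setminus U(K_B(z))\big)=\E\sum_{K\in\mathcal P_B,\ w\notin U(K)}|K\cap(K-w)|\leq e^{-3\delta d}.
\]
Integrating over $w\in K^-$ and using Markov's inequality, we see that the event
\[
\big|K_{lB}(z)\setminus U(K_B(z))\big|>e^{-2\delta d}|K^-|
\]
has probability at most $e^{-\delta d}$. Under the actual law of $\bx'$, its probability is thus at most $\exp(d^{0.96}-\delta d)=o(1)$. If neither this event nor the one in \eqref{eq b fails} occurs, then (b) holds.

\smallskip
{\bf Step 4. Conclusion.} We average over $t<n$ and $j<J$. The bounds \eqref{eq a fails} telescope in $t$, and the bounds \eqref{eq b fails} telescope in $j$. Comparing with \eqref{eq nonresonant}, we obtain
\[
\frac12-o(1)\leq\frac{2h}{\delta d}\left(\frac1n+\frac1{(L-1)J}\right),
\]
which implies the claim for large $d$.
\end{proof}

\section{VC-dimension: Upper Bounds, Cylinders and the Cubic Torus}

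\begin{proof}[Proof of the upper bound in Theorem \ref{theorem main}]
Let $\Lambda$ have rank $k$, and let $p_1,\dots,p_n$ be shattered by $\B$, where $t:=n/(d+1)\geq1$. Apply Lemma \ref{lemma count} with $q_i=-p_i$. The trace of any ball on the $p_i$ is the trace of a Euclidean ball on the points $p_i+\lambda_i$ for one of the listed tuples. Euclidean balls have VC-dimension $d+1$ \cite{Dud}, so the Sauer-Shelah Lemma yields
\begin{equation}\label{eq counting}
2^n\leq n^k\,(et)^{d+1}.
\end{equation}
Since $k\leq d+1$, this implies $2^t\leq e(d+1)t^2$. Hence $t=O(\log d)$, and substituting this back gives $t\leq\log_2d+2\log_2\log_2d+O(1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor cylinders}]
By \eqref{eq counting},
\[
n\leq k\log_2(d+1)+2(d+1)\log_2(et)\leq k\log_2(d+1)+n/2+O(d).
\]
As $k\log(d+1)\leq k\log k+d+1$, the upper bound follows. The space is the Riemannian product of a flat $k$-torus and $\R^{d-k}$, so Theorem \ref{theorem main} gives the lower bound $ck\log k$. It is also locally isometric to $\R^d$, which gives the lower bound $d+1$.
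\end{proof}

\begin{proof}[Proof of Proposition \ref{prop cubic}]
We may assume that $d$ is large. Set
\[
k=\lceil(\log_2d)^2\rceil,\qquad g=\Big\lfloor\frac d{k+\log_2d}\Big\rfloor,\qquad B=g-\Big\lceil\frac g{\log_2d}\Big\rceil,\qquad s=\Big\lfloor\log_2\frac{g-B}{4\log g}\Big\rfloor.
\]
Then $kg+Bs\leq d$ and $kBs\geq d\log_2d-4d\log_2\log_2d-O(d)$. We shatter $kBs$ points in $(\R/\Z)^{kg}\times(\R/\Z)^{Bs}$, which embeds isometrically into $\R^d/\Z^d$. Write $[n]=\{1,\dots,n\}$.

\smallskip
{\bf Step 1. Extraction.} Following \cite{GLM}, we find sets $A_{b,i}\subseteq[s]$ for $b\in[B]$, $i\in[g]$ with the following property: for all $A_1,\dots,A_B\subseteq[s]$, there is an injection $\iota:[B]\to[g]$ with $A_{b,\iota(b)}=A_b$ for every $b$.

Choose the $A_{b,i}$ independently and uniformly. If the property fails, Hall's theorem provides $j\geq1$ indices $b$ and sets $A_b$ whose matches $A_{b,i}=A_b$ all lie in some $j-1$ columns $i$. This has probability at most
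\[
\sum_{j\geq1}\Big(B\,2^s\,g\,(1-2^{-s})^{g-B}\Big)^j\leq\sum_{j\geq1}g^{-j}<1.
\]

\smallskip
{\bf Step 2. Shattering.} Index the first $kg$ coordinates by $(c,i)\in[k]\times[g]$ and the others by $(b,l)\in[B]\times[s]$. Define $a^{b,l}\in\R^{kg}$ by $a^{b,l}_{c,i}=4b+1$ if $l\in A_{b,i}$ and $a^{b,l}_{c,i}=4b-1$ otherwise. Let $\mathbf 1_c$ be the indicator vector of $\{c\}\times[g]$, and let $f_{b,l}$ be the standard basis vectors of $\R^{Bs}$. For small $\eps>0$, our points are
\[
p_{b,l,c}=\Big(\eps\,(a^{b,l}+\mathbf 1_c),\ \tfrac14f_{b,l}\Big).
\]

Let signs $\sigma_{b,l,c}\in\{\pm1\}$ be given. For each $c$, take the injection $\iota_c$ for the sets $A_b=\{l:\sigma_{b,l,c}=1\}$. Define $w\in\R^{kg}$ by $w_{c,\iota_c(b)}=4b$, with all remaining entries equal to $4B+4$. The entries of $w-a^{b,l}$ are odd integers, and exactly $b-1+(1+\sigma_{b,l,c})/2$ of those in $\{c\}\times[g]$ are negative. Hence
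\[
\|w-a^{b,l}-\mathbf 1_c\|_1=\beta_{b,l}+\sigma_{b,l,c},\qquad\text{where }\beta_{b,l}=\|w-a^{b,l}\|_1+2b-1-g.
\]
Take the center $x=\big((\frac12,\dots,\frac12)+\eps w,\ -2\eps\beta\big)$. Since $\dist(\frac12+u,\Z)^2=\frac14-|u|+u^2$ for small $u$, we get
\[
\dist(x,p_{b,l,c})^2=\frac{kg}4-\eps\,(\beta_{b,l}+\sigma_{b,l,c})+\frac1{16}+\eps\,\beta_{b,l}+O(\eps^2).
\]
Put $r^2=kg/4+1/16$. For small $\eps$, the ball $\overline B_r(x)$ contains exactly the points with $\sigma_{b,l,c}=1$. One value of $\eps$ works for all of the finitely many choices of signs.
\end{proof}

\section{VC-dimension: The Lower Bound for Arbitrary Lattices}

\subsection{From balls to linear functionals}

\begin{proof}[Proof of Lemma \ref{lemma linear}]
Let $\widehat T=\R^D/\widehat\Lambda$, with Voronoi cell $\widehat V$.

\smallskip
{\bf Step 1. The subtorus.} We use the flag of Korkine-Zolotarev reduction. Set $E_0=\{0\}$. Given $E_i$, take a shortest non-zero vector in the projection of $\widehat\Lambda$ to $E_i^\perp$. Let $\ell_{i+1}$ be its length, and let $E_{i+1}$ be the span of this vector and $E_i$. Put $R_i^2=\ell_1^2+\dots+\ell_i^2$. Then $\widehat\Lambda\cap E_i$ is a lattice in $E_i$. Rounding one coordinate at a time shows that every point of $E_i$ is within distance $R_i/2$ of it. Points of $\widehat\Lambda\setminus E_i$ have distance at least $\ell_{i+1}$ from $E_i$.

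Let $d$ be the smallest index with $d\geq D-2m$ for which $d=D$ or $\ell_{d+1}\geq R_d$. Set $T=E_d/(\widehat\Lambda\cap E_d)$ and $R=R_d$. By the preceding remarks, the Voronoi cell of $T$ is $V=\widehat V\cap E_d$, and its points have norm at most $R$.

By minimality of $d$, we have $R_{i+1}\leq\sqrt2R_i$ for $D-2m\leq i<d$, so $R\leq2^mR_{D-2m}$. Thus $\ell_{i+1}\geq2^{-m}R/\sqrt D$ for some $i<D-2m$. Every vector in $E_i^\perp$ of length at most $\ell_{i+1}/2$ lies in $\widehat V$. For large $D$, the cell $\widehat V$ therefore contains the ball of radius $\gamma R$, where $\gamma=4^{-m}$, in the $2m$-dimensional space $E'=E_{D-2m}^\perp$.

\smallskip
{\bf Step 2. The shell and the radius.} Put $\tau=\gamma^2R/4$. The interval $[0,R^2]$ is covered by $e^{O(m)}$ intervals of length $\tau^2/(4m)$, and $|(1-\gamma)V|\geq1/2$. So for some $r_0\geq0$, the set
\[
\Sigma=\Big\{x\in T:\ y(x)\in(1-\gamma)V,\quad r_0^2\leq\|y(x)\|^2\leq r_0^2+\frac{\tau^2}{4m}\Big\}
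\]
has measure at least $e^{-O(m)}\geq e^{-\sqrt d}$. We define $r^2=r_0^2+\tau^2$.

\smallskip
{\bf Step 3. Equalizing distances.} List the values of the $q_i$ as $\bar q_1,\dots,\bar q_m$, with repetitions if necessary. Consider the points $x$ with $x+\bar q_j\in\Sigma$ for all $j$ and $\|F(x)\|_\infty\leq1$, and write $y_j=y(x+\bar q_j)$. As $R/\tau=e^{O(m)}$, we can divide these points into $e^{O(m^3)}\leq e^d$ classes such that, within a class, the projection of each $y_j$ to $E'$ is within $\tau/(8m)$ of a fixed vector $a_j\in E'$. Fix a class, and choose orthonormal vectors $f_1,\dots,f_m\in E'$ orthogonal to all $a_j$.

Let $0<\eps\leq\tau^2/(8m)$. We claim that for each $x$ in the class there is $\xi=\sum_j\xi_jf_j$ with $|\xi_j|\leq\tau/m$ such that
\begin{equation}\label{eq equalize}
\|\tilde y_j\|^2=r^2-2\eps\quad\text{for all }j,\qquad\text{where }\tilde y_j=y_j+\tau f_j+\xi.
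\end{equation}
Indeed, \eqref{eq equalize} is equivalent to
\[
2\tau\xi_j=\big(r_0^2-\|y_j\|^2\big)-2\eps-\|\xi\|^2-2\langle y_j,\tau f_j+\xi\rangle.
\]
On the cube $|\xi_j|\leq\tau/m$ we have $\|\tau f_j+\xi\|\leq2\tau$. The four terms on the right are then bounded in absolute value by $\frac14$, $\frac14$, $1$ and $\frac12$ times $\tau^2/m$. The right side divided by $2\tau$ thus maps the cube into itself, and Brouwer's fixed point theorem gives a solution. Note that $\tilde y_j-y_j\in\frac\gamma2\widehat V$ by Step 1, and hence $\tilde y_j\in(1-\frac\gamma2)\widehat V$.

\smallskip
{\bf Step 4. The test points.} By the Hahn-Banach theorem, we may represent each $u_i$ by a vector in $\R^D$ with $|\langle u_i,\cdot\rangle|\leq2^m$ on $\widehat V$. For each $i$, choose $j$ with $q_i=\bar q_j$, and consider the points
\[
p_{i,\theta}=-\bar q_j-\tau f_j-\frac\eps\theta\,u_i\in\widehat T,\qquad\theta\in\frac\eta2\Big(\Z+\frac12\Big)\cap[-1,1].
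\]
There are at most $5N/\eta$ of them in total. The difference $x+\xi-p_{i,\theta}$ is represented by $\tilde y_j+\eps u_i/\theta$. This vector lies in $\widehat V$ if $\eps$ is small enough, independently of $x$. By \eqref{eq equalize},
\[
p_{i,\theta}\in\overline B_r(x+\xi)\quad\Longleftrightarrow\quad\frac{\langle u_i,\tilde y_j\rangle}\theta\leq1-\frac{\eps\|u_i\|^2}{2\theta^2}.
\]
Moreover, $|\langle u_i,\tilde y_j\rangle-F_i(x)|\leq2^m\gamma\leq\eta/8$. For small $\eps$, membership of $p_{i,\theta}$ in the ball therefore decides the sign of $F_i(x)-\theta$ whenever $|F_i(x)-\theta|\geq\eta/4$.

If $x,x'$ lie in the class and $|F_i(x)-F_i(x')|>\eta$, then some $\theta$ lies between these values at distance at least $\eta/4$ from both. The two corresponding balls then have different traces on the test points. By the Sauer-Shelah Lemma there are at most $(5eN/(\eta v))^v$ traces. We group the values $F(x)$ by class and trace, and take closures.
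\end{proof}

\subsection{Three auxiliary lemmas}

We now use the notation of Section \ref{section lower}, assume that $d$ is large, and abbreviate $Y=Y_P$ and $s_0=d^{-1/\alpha}$. Recall that $\psi(t)=t/(1+t)$.

\begin{lemma}\label{lemma gram}
Under \eqref{eq hypothesis}, there are $G\subseteq G(P,A)$ and an $M\times M$ matrix $\Gamma\succeq s_0I$ with
\[
|G|\geq e^{-2\kappa},\qquad Y(x)^\top Y(x)\preceq\Gamma\quad\forall\,x\in G,\qquad\tr\Gamma^\alpha\leq(1+\alpha)A.
\]
\end{lemma}

\begin{proof}
Divide the $M\times M$ matrices of norm at most $1$ into $e^{O(M^2\log d)}\leq e^\kappa$ Borel sets of diameter at most $s_0$. On some $G\subseteq G(P,A)$ of measure at least $e^{-2\kappa}$, the matrix $Y^\top Y$ stays in one of them. Take $x_0\in G$ and $\Gamma=Y(x_0)^\top Y(x_0)+s_0I$. Then $\tr\Gamma^\alpha\leq A+M/d\leq(1+\alpha)A$.
\end{proof}

The next lemma selects few columns of $Y$ which detect every substantial part of $\Gamma$. We sample by ridge leverage scores, as in \cite{AM}, but at a random scale.

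\begin{lemma}\label{lemma sampling}
There is $c_\alpha>0$ with the following property. Assume \eqref{eq hypothesis} and let $\Gamma$ be as in Lemma \ref{lemma gram}. There are $k\leq d$ diagonal matrices $W_1,\dots,W_k$ with $\|W_a\|^2\leq2/s_0$ such that
\begin{equation}\label{eq cost}
\sum_a\rank W_a\leq\kappa,\qquad\sum_a\log\det(I+W_a\Gamma W_a)\leq\kappa,
\end{equation}
and such that every $H$ with $0\preceq H\preceq\Gamma$, $\|H\|\leq1$ and $\tr H^\alpha\geq\alpha A$ satisfies
\begin{equation}\label{eq gain}
\sum_a\tr\psi(W_aHW_a)\geq c_\alpha\kappa.
\end{equation}
\end{lemma}

\begin{proof}
Let $s=\max\{s_0,\zeta^{1/\alpha}\}$ with $\zeta$ uniform in $[0,1]$. Since $\int_0^\infty\log(1+1/\sigma)\,\sigma^{\alpha-1}d\sigma$ is finite and $\psi\geq1/2$ on $[1,\infty)$, there is $C_\alpha\geq1$ with
\begin{equation}\label{eq scale}
\E\log(1+t/s)\leq C_\alpha t^\alpha\quad(t\geq0),\qquad\E\,\psi(t/s)\geq\tfrac12\,(t^\alpha-1/d)\quad(0\leq t\leq1).
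\end{equation}
Given $s$, put $\pi_i=\psi(\Gamma/s)_{ii}\in[\psi(s_0/s),1]$. Let $W$ be diagonal with independent entries, where $W_{ii}=(s\pi_i)^{-1/2}$ with probability $\pi_i$ and $W_{ii}=0$ otherwise. Then $\|W\|^2\leq2/s_0$. Write $\E_s$ for the expectation given $s$, so that $\E_sW^2=I/s$.

As $\psi(t)\leq\log(1+t)$, we have $\E_s\rank W=\tr\psi(\Gamma/s)\leq\log\det(I+\Gamma/s)$. By concavity,
\[
\E_s\log\det(I+W\Gamma W)=\E_s\log\det(I+\Gamma^{1/2}W^2\Gamma^{1/2})\leq\log\det(I+\Gamma/s).
\]
By \eqref{eq scale}, both $\rank W$ and $\log\det(I+W\Gamma W)$ have mean at most $2C_\alpha A$.

Let $H$ be as in the statement, and put $\Pi=\psi(H/s)$ and $S=sW\Pi W$. Then $S\preceq WHW$, and $\Pi_{ii}\leq\pi_i$ by operator monotonicity. Hence
\[
\E_s\tr S=\tr\Pi,\qquad\E_s\tr S^2=\sum_{i\neq j}\Pi_{ij}^2+\sum_i\frac{\Pi_{ii}^2}{\pi_i}\leq2\tr\Pi.
\]
Since $t^2=\psi(t)(t+t^2)$, the Cauchy-Schwarz inequality gives
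\[
(\E_s\tr S)^2\leq\E_s\tr\psi(S)\cdot\E_s\tr(S+S^2),
\]
so $\E_s\tr\psi(S)\geq\frac13\tr\Pi$. With \eqref{eq scale}, we obtain
\[
\E\tr\psi(WHW)\geq\tfrac16\,(\tr H^\alpha-M/d)\geq\alpha A/7.
\]

Take $k=\lfloor\kappa/(8C_\alpha A)\rfloor\geq d^{0.88}$ independent copies of $W$. By Markov's inequality, \eqref{eq cost} holds with probability at least $1/2$. The quantity $\tr\psi(WHW)$ lies in $[0,M]$. By Hoeffding's inequality, for fixed $H$ its average over the $k$ copies is at least $\alpha A/8$, except with probability $\exp(-d^{0.8})$. The quantity is also $(2M/s_0)$-Lipschitz in $H$, and the admissible $H$ have an $(s_0/d)$-net of size $e^{O(M^2\log d)}$. So with probability $1-o(1)$, the average is at least $\alpha A/16$ for all admissible $H$. This gives \eqref{eq gain} with $c_\alpha=\alpha/(256\,C_\alpha)$.
\end{proof}

\begin{lemma}\label{lemma gauss}
Let $\xi$ be a centered Gaussian vector in $\R^N$ with covariance $S$, and let $0<\eta<1$. Then
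\[
\P(\|\xi\|_\infty\leq1)\geq3^{-N}\det(I+S)^{-1/2},\qquad\P(\|\xi\|_\infty\leq\eta)\leq e^{N/2}\,\eta^{\tr\psi(S)}.
\]
\end{lemma}

\begin{proof}
Tile $\R^N$ by the translates of $[-1,1]^N$ along $2\Z^N$. By Anderson's inequality,
\[
\det(I+S)^{-1/2}=\E\,e^{-\|\xi\|^2/2}\leq\Big(1+2\sum_{j\geq1}e^{-(2j-1)^2/2}\Big)^N\,\P(\|\xi\|_\infty\leq1),
\]
and the bracket is less than $3$. The second probability is at most
\[
e^{N/2}\,\E\,e^{-\|\xi\|^2/(2\eta^2)}=e^{N/2}\det(I+S/\eta^2)^{-1/2}.
\]
Finally, $\log(1+t/\eta^2)\geq\log(1+\psi(t)/\eta^2)\geq\psi(t)\log(1+1/\eta^2)$ by concavity.
\end{proof}

\subsection{Doubling at almost constant rank}

\begin{proof}[Proof of Proposition \ref{prop doubling}]
Take $G$, $\Gamma$ and $W_1,\dots,W_k$ from Lemmas \ref{lemma gram} and \ref{lemma sampling}.

\smallskip
{\bf Step 1. Good shifts.} For $x\in G\cap(G-z)$, put
\[
\overline Y=\tfrac12\big(Y(x+z)+Y(x)\big),\qquad\Delta=\tfrac12\big(Y(x+z)-Y(x)\big),\qquad H_z(x)=\Delta^\top\Delta.
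\]
By the parallelogram law, $\overline Y^\top\overline Y+H_z(x)\preceq\Gamma$. Also $\|H_z(x)\|\leq1$. Define
\[
G_z=\{x\in G\cap(G-z):\ \tr H_z(x)^\alpha\leq\alpha A\},\qquad Z=\{z:\ |G_z|\geq e^{-10\kappa}\}.
\]
The matrix $Y'=Y_{P\cup(P+z)}(x)$ satisfies $Y'Y'^\top=\overline Y\,\overline Y^\top+\Delta\Delta^\top$. For $x\in G_z$, it follows that
\[
\tr(Y'^\top Y')^\alpha\leq\tr\Gamma^\alpha+\alpha A\leq(1+2\alpha)A.
\]
Thus $G_z\subseteq G(P\cup(P+z),(1+2\alpha)A)$, and it suffices to bound $|Z|$ from below.

Choose $\eta=\eta(\alpha)\in(0,1)$ with $e^{1/2}\eta^{c_\alpha}\leq e^{-10}$. Then choose $C_0\geq1$ such that $1+\log(5eu/\eta)\leq u$ for all $u\geq C_0$. Set $B=\lceil C_0v/\kappa\rceil$. Since $\kappa\leq d\leq v\leq d\log d$ and $\kappa\geq d^{0.9}$, we have
\[
C_0v\leq\kappa B\leq2C_0v\qquad\text{and}\qquad MB\leq m.
\]

\smallskip
{\bf Step 2. Many pairs look alike.} Let $q_1,\dots,q_B$ be uniform in $T$, and let $g_{ab}$ for $a\leq k$, $b\leq B$ be standard Gaussian vectors in $\R^d$, all independent. Put
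\[
F(x)=\big(W_a\,Y(x+q_b)^\top g_{ab}\big)_{a,b},\qquad X=\{x:\ x+q_b\in G\ \forall\,b,\ \|F(x)\|_\infty\leq1\}.
\]
If some $\|g_{ab}\|$ exceeds $d^2$, which has probability at most $e^{-d^3}$, we set $X=\emptyset$ instead. Given $x$ and $q_b$, the block $(a,b)$ of $F(x)$ is a Gaussian vector supported on $\rank W_a$ coordinates. Its covariance is at most $W_a\Gamma W_a$ if $x+q_b\in G$. By Lemma \ref{lemma gauss} and \eqref{eq cost},
\[
\E|X|\geq\big(e^{-2\kappa}\,3^{-\kappa}\,e^{-\kappa/2}\big)^B-e^{-d^3}\geq e^{-4\kappa B}.
\]

Apart from identically vanishing ones, $F$ has at most $\kappa B$ coordinates. Each has the form $u(y(x+q_b+p_i))$, and if $X\neq\emptyset$, then $|u|\leq d^2\sqrt{2/s_0}\leq2^m$ on $V$. There are at most $m$ points $q_b+p_i$, and $x+q_b+p_i\in\Sigma$ for $x\in X$. By Lemma \ref{lemma linear} and the choice of $C_0$, the set $X$ splits into at most
\[
e^d\Big(\frac{5e\kappa B}{\eta v}\Big)^v\leq e^{\kappa B}
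\]
measurable parts whose images under $F$ have $\ell^\infty$-diameter at most $\eta$. The Cauchy-Schwarz inequality yields
\begin{equation}\label{eq pairs}
\E\,\big|\{(x,z):\ x\in X,\ x+z\in X,\ \|F(x+z)-F(x)\|_\infty\leq\eta\}\big|\geq e^{-\kappa B}\,\E|X|^2\geq e^{-9\kappa B}.
\end{equation}

\smallskip
{\bf Step 3. Most of these pairs have good shifts.} Fix $(x,z)$. The event in \eqref{eq pairs} requires, for each $b$, that $x+q_b\in G\cap(G-z)$ and that all blocks $(a,b)$ of $\frac12(F(x+z)-F(x))$ have $\ell^\infty$-norm at most $\eta$. These requirements are independent for different $b$.

Given $q_b$, the blocks are independent Gaussian vectors with covariances $W_aH_z(x+q_b)W_a$. Suppose that $x+q_b$ lies in $G\cap(G-z)$ but not in $G_z$. By Lemma \ref{lemma gauss}, \eqref{eq cost} and \eqref{eq gain}, the blocks are then all that small with probability at most $e^{\kappa/2}\eta^{c_\alpha\kappa}\leq e^{-10\kappa}$.

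Hence the event has probability at most $(|G_z|+e^{-10\kappa})^B$. Integrating over $(x,z)$, we find
\[
e^{-9\kappa B}\leq|Z|+\big(2e^{-10\kappa}\big)^B,
\]
and so $|Z|\geq e^{-10\kappa B}\geq e^{-20C_0v}$.
\end{proof}

\subsection{Low rank makes cells large}

\begin{proof}[Proof of Lemma \ref{lemma large cells}]
Take $G$ and $\Gamma$ from Lemma \ref{lemma gram}. Let $E\subseteq\R^M$ be spanned by $(1,\dots,1)$ and the eigenvectors of $\Gamma$ with eigenvalue greater than $d^{-2}$. Then $\dim E\leq3Ad^{2\alpha}$.

In a matrix whose columns form a basis of $E$, select a set $\mathcal I$ of $\dim E$ rows whose determinant is largest in absolute value. By Cramer's rule, for each $i\notin\mathcal I$ there are $c_{ij}\in[-1,1]$ with $u_i=\sum_{j\in\mathcal I}c_{ij}u_j$ for all $u\in E$. In particular, $\sum_jc_{ij}=1$. The coefficient vector $c\in\R^M$ of this relation is orthogonal to $E$ and satisfies $\|c\|^2\leq M$. For $x\in G$, we thus have $\|Y(x)c\|^2\leq c^\top\Gamma c\leq M/d^2$, that is,
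\begin{equation}\label{eq relation}
\Big\|\Phi\Big(y(x+p_i)-\sum_{j\in\mathcal I}c_{ij}\,y(x+p_j)\Big)\Big\|\leq\frac Md.
\end{equation}

Suppose that $x,x'\in G$ and that $y(x'+p_j)-y(x+p_j)$ equals the same vector $w$ for all $j\in\mathcal I$. For $i\notin\mathcal I$, the vector $\lambda=y(x'+p_i)-y(x+p_i)-w$ belongs to the lattice. By \eqref{eq relation}, we have $\|\Phi\lambda\|\leq2M/d<d^{-1/2}$. Thus $\lambda\in V$, which forces $\lambda=0$.

Now fix $\bx\in T^B$, and let $\Theta=\{\theta\in T:\bx+\theta\in G^B\}$ and $P'=(p_j)_{j\in\mathcal I}$. By the previous paragraph and \eqref{eq same cell}, two points of $\Theta$ in the same $(\bx+P')$-cell lie in the same $(\bx+P)$-cell. By Lemma \ref{lemma count}, the set $\Theta$ is covered up to a null set by at most $(B\dim E)^d$ of the $(\bx+P)$-cells. Hence
\[
\int_\Theta\frac{d\theta}{|K(\bx+\theta+P)|}\leq(B\dim E)^d.
\]
Integrating over $\bx\in T^B$ and using translation invariance, we obtain
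\[
\int_{G^B}\frac{d\bx}{|K(\bx+P)|}\leq\big(3AB\,d^{2\alpha}\big)^d.
\]
We divide by $|G|^B\geq e^{-2\kappa B}$ and apply Jensen's inequality.
\end{proof}

\subsection{Conclusion}\label{appendix conclusion}

\begin{proof}[Proof of the lower bound in Theorem \ref{theorem main}]
With $\delta=10^{-6}$, fix an integer $L\geq3$ and $\alpha\in(0,1/2)$ such that
\[
280\,\alpha+\frac{\log L}L\leq\frac\delta{40}.
\]
These are absolute constants, and so is $C_0=C_0(\alpha)$. Let $\widehat T$ be a flat torus of dimension $D$. Small balls shatter a single point, so after adjusting $c$ we may assume that $D$ is large. Take $r,T,d,\Sigma,v$ from Lemma \ref{lemma linear}, and set
\[
n=\Big\lfloor\frac{\log_2d}{200}\Big\rfloor,\qquad J=\lfloor n/L\rfloor,\qquad A_t=(1+2\alpha)^t,\qquad\kappa_t=10^t\,d^{0.9}.
\]
For $t\leq n$ we have $A_t\leq2^t\leq d^{0.005}$ and $\kappa_t\leq d^{0.92}$. Moreover, $L^J\leq2^n$ and $(L-1)J\geq n/2$.

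Suppose for a contradiction that $v\leq d\log d$ and $20C_0v<dJ/2$. We construct tuples $P_t$ of length $2^t$ with $|G(P_t,A_t)|\geq e^{-\kappa_t}$. This holds for $P_0=(0)$, since $G(P_0,1)=\Sigma$. Given $P_t$ with $t<n$, the shifts provided by Proposition \ref{prop doubling} have measure at least
\[
e^{-20C_0v}>e^{-dJ/2}\geq|\mathcal E(P_t)|.
\]
We choose one of them, $z_{t+1}$, outside $\mathcal E(P_t)$, and set $P_{t+1}=P_t\cup(P_t+z_{t+1})$.

Let $G$ be the set given by Lemma \ref{lemma large cells} for $P_n$. It has measure at least $e^{-2\kappa_n}\geq\exp(-d^{0.95})$, so Proposition \ref{prop small cells} applies to it as well. Together, the two estimates give
\[
\frac{\delta n}{20}\leq\frac{h(G,L^J,P_n)}d\leq\log3+2\alpha n+J\log L+2\alpha\log d+\frac{2\kappa_nL^J}d.
\]
Since $\log d\leq139(n+1)$, the right side is at most
\[
\Big(280\,\alpha+\frac{\log L}L\Big)n+O(1)\leq\frac{\delta n}{40}+O(1).
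\]
This is impossible for large $d$.

Therefore $v\geq\min\{d\log d,\ dJ/(40C_0)\}\geq c'd\log d$ for an absolute constant $c'>0$. For large $d$ this exceeds $d$, so $v$ is the VC-dimension of $\B_r$ in $\widehat T$. As $d\geq D/2$, the theorem follows.
\end{proof}

\end{document}
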